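\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\F}{{\mathbf F}}
\newcommand{\M}{{\mathbf M}}
\newcommand{\I}{{\mathbf I}}
\newcommand{\U}{{\mathbf U}}
\newcommand{\A}{{\mathbf A}}
\newcommand{\B}{{\mathbf B}}
\newcommand{\w}{{\mathbf w}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\h}{{\mathbf h}}
\newcommand{\bt}{{\boldsymbol\vartheta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\large\bf D-efficient Designs with Few Experimental Settings\\ for Multinomial Logistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
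\maketitle

\begin{abstract}
A multinomial logistic model with $J$ categories and $p$ parameters can sometimes be estimated from as few as $p/(J-1)$ distinct experimental settings. We determine how much of this saving can be kept when the design must also be efficient and computable. Given a finite candidate set and assumed parameter values, we take as benchmark the best nonsingular design on at most $k$ settings. We give a deterministic polynomial-time algorithm that attains D-efficiency $1-\varepsilon$ against this benchmark with $k\{\ln J+2\ln\ln J+O(1/\varepsilon)\}$ settings. The bound holds for all four logit links and all odds structures, whatever the number of factors and the parameter values. Assuming ${\rm P}\ne{\rm NP}$, we prove two converses. First, as $J$ grows, the factor $\ln J$ is optimal, including its constant, already for the baseline-category model on a two-way layout. Second, no such result holds for A-optimality, E-optimality or any other member of Kiefer's family. For these criteria and every fixed $J\ge3$, no polynomial-time algorithm for adjacent-categories models can guarantee efficiency $2^{-p}$ with $p-J$ settings, even when $k$ is close to $p/(J-1)$.
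\end{abstract}

\section{Introduction}\label{sec:intro}

In many experiments with a categorical outcome, one more replicate is cheap and one more experimental setting is expensive. In the polysilicon deposition study discussed by Yang, Tong and Mandal (2017), only two of the 18 settings were run per day. In a dose-finding trial that records efficacy and toxicity, every dose in the design has to be manufactured (Filov\'a, Somogyi and Harman, 2025). The experimenter then wants the most informative design that uses only a few settings.

For a binary response, a model with $p$ parameters needs at least $p$ settings, and not many more are needed for efficiency. An optimal approximate design can be rounded to $O(p/\varepsilon)$ settings with D-efficiency $1-\varepsilon$ (Singh and Xie, 2020), and to $O(p/\varepsilon^2)$ settings with the same efficiency under any of the usual criteria (Allen-Zhu et al., 2021).

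With $J\ge3$ categories, the information matrix of one setting can have rank $J-1$. Yang, Tong and Mandal (2017) found that cumulative link models can therefore be estimated from fewer than $p$ settings. Bu, Majumdar and Yang (2020) established this for the whole family of multinomial logistic models. A main-effects model in $d$ factors, for example, may have $(J-1)(d+1)$ parameters and still needs only $d+1$ settings. These results concern positive definiteness of the Fisher information. They leave open how a small number of settings should be chosen so that the experiment is also efficient.

The existing methods do not answer this question. Sparsification of matrices of arbitrary rank gives $O(p/\varepsilon^2)$ settings (de Carli Silva, Harvey and Sato, 2016), which forfeits the saving. Fewer terms suffice if the normalized summands have small operator norms (Basu et al., 2025; Kathuria, 2026). However, these methods approximate a given design, and the optimal approximate design need not contain any useful small design (Example~\ref{ex:gap}). Greedy methods (Nemhauser, Wolsey and Fisher, 1978; Natarajan, 1995; Sagnol, 2013) compete directly with the best small design, but their standard analysis gives a number of settings for a prescribed D-efficiency that depends on the conditioning of the problem. Recent work on determinant maximization (Sun and Vondr\'ak, 2026; Bansal and Xu, 2026) selects individual vectors, rather than settings that carry several vectors each. Filov\'a, Somogyi and Harman (2025) solve the support-constrained multiresponse problem exactly by mixed-integer programming, without a polynomial bound on the running time.

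The purpose of this paper is to find the number of settings that a polynomial-time method needs in order to match the best design on $k$ settings from a finite candidate set. The answer depends sharply on the criterion.
\begin{itemize}
\item[(i)] Under the D-criterion, $(1+o(1))k\ln J$ settings give efficiency $1-o(1)$ as $J\to\infty$, uniformly over models and parameter values. Theorem~\ref{thm:main} gives an explicit bound for every $J$.
\item[(ii)] With $(1-\alpha)k\ln J$ settings, where $\alpha>0$ is fixed and $J$ may grow, even D-efficiency $2^{-p}$ cannot be guaranteed unless ${\rm P}={\rm NP}$ (Theorem~\ref{thm:hardD}).
\item[(iii)] Under any other criterion in the family of Kiefer (1974), including A and E, essentially none of the saving can be guaranteed unless ${\rm P}={\rm NP}$. For every fixed $J\ge3$, more than $p-J$ settings are needed in the worst case (Theorem~\ref{thm:hardA}).
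\end{itemize}
We also obtain a computable lower bound on the efficiency of any nonsingular design against the best $k$-setting design. For non-proportional odds models with common predictors and effects of bounded size, we show that the number of settings needed to approach the unrestricted D-optimal design does not depend on $J$.

The closest algorithmic precedent is the non-metric $k$-median problem, which arises from ours when the information matrices are diagonal with entries of very different magnitudes. Logarithmic size factors for it go back to Lin and Vitter (1992). The best known to us with no loss in cost is $1+2\ln(p/k)$ (Young, 2025). From that work we take the plan of a greedy phase followed by a repair phase. Our greedy phase controls the regularized determinant at $O(\ln(p/k))$ scales at once. This removes the dependence on conditioning, applies to matrices that do not commute, and gives leading constant one. The connection between multiresponse designs and covering problems appears in Sagnol (2013), and (iii) builds on the hardness of finding sparse solutions of linear systems (Arora et al., 1997; Foster, Karloff and Thaler, 2015).

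Section~\ref{sec:model} describes the model and the benchmark. Section~\ref{sec:lift} analyzes the lift-one step, Section~\ref{sec:main} presents the algorithm, and Section~\ref{sec:limits} gives the two converses. Section~\ref{sec:discussion} discusses limitations. The proofs are in the Supplementary Materials.

\section{Multinomial Logistic Model and Designs with $k$ Settings}\label{sec:model}

Let $\x_1,\ldots,\x_m$ be the candidate settings, and let $\pi_{ij}>0$ be the probability of category $j$ at $\x_i$. Following Bu, Majumdar and Yang (2020), we consider
\begin{equation}\label{eq:model}
\eta_{ij}=\h_j^T(\x_i)\boldsymbol\beta_j+\h_c^T(\x_i)\boldsymbol\zeta,\qquad j=1,\ldots,J-1,
\end{equation}
where $\eta_{ij}$ is the $j$th baseline-category, cumulative, adjacent-categories or continuation-ratio logit. This is the partial proportional odds model. It has proportional odds if $\h_j\equiv1$, and non-proportional odds ({\it npo}) if the second term is absent.

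Write \eqref{eq:model} as $\boldsymbol\eta_i={\mathbf X}_i\boldsymbol\theta$, where ${\mathbf X}_i$ is $(J-1)\times p$. The Fisher information of one observation at $\x_i$ is $\F_i={\mathbf X}_i^T\U_i{\mathbf X}_i$, where $\U_i$ is a positive definite matrix determined by the link and the $\pi_{ij}$'s (Bu, Majumdar and Yang, 2020). We need its form only for the baseline-category and adjacent-categories links. For these,
\begin{equation}\label{eq:var}
\boldsymbol\eta^T\U_i\boldsymbol\eta=\min_c\sum_{j=1}^J\pi_{ij}(y_j-c)^2=\sum_{j<l}\pi_{ij}\pi_{il}(y_j-y_l)^2 .
\end{equation}
Here $y_J=0$, while for $j<J$ we have $y_j=\eta_j$ under the first link and $y_j=\eta_j+\cdots+\eta_{J-1}$ under the second.

An {\it allocation} is a vector $\w=(w_1,\ldots,w_m)^T$ of nonnegative proportions summing to one. Its information matrix is $\F(\w)=\sum_iw_i\F_i$, and its {\it settings} are the $\x_i$ with $w_i>0$. Let $S_k$ be the set of allocations with at most $k$ settings. We call $k\le m$ {\it feasible} if $\F(\w)$ is nonsingular for some $\w\in S_k$. In this case we define
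\[
\eff_k(\w)=\left(\frac{|\F(\w)|}{\max_{\bv\in S_k}|\F(\bv)|}\right)^{1/p}.
\]
We always assume that $m$ is feasible, so that $\eff_m$ is the usual D-efficiency. Since $\F_i$ has rank at most $J-1$, every feasible $k$ satisfies
\begin{equation}\label{eq:pk}
p/k\le J-1 .
\end{equation}
In statements about running time, the input consists of $k$ and the matrices $\F_i$, which are taken to have rational entries. We write $\A\preceq\B$ if $\B-\A$ is positive semi-definite.

\begin{example}\label{ex:gap}
Consider the continuation-ratio {\it npo} model with $\h_j(\x)=x_j$ at $\boldsymbol\theta={\mathbf 0}$. Then $p=J-1$, and the information at $\x$ is $\diag(2^{-j-1}x_j^2)$. Let the candidates be the $p$ unit vectors and $(c,\ldots,c)^T$, where $0<c^2<1/p$. The unique D-optimal allocation is uniform on the unit vectors, and any $p-1$ of these give a singular matrix. Nevertheless $k=1$ is feasible, through the one candidate that the optimal allocation omits. Its D-efficiency $pc^2$ can be arbitrarily small. Thus the unrestricted optimum reveals neither the location nor the value of the best small design.\hfill$\Box$
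\end{example}

\section{Efficiency of the Lift-one Step}\label{sec:lift}

The lift-one algorithm (Yang, Mandal and Majumdar, 2016; Bu, Majumdar and Yang, 2020) changes one proportion and rescales the others. We use the version of Fedorov (1972), which makes the best available increase. For nonsingular $\F(\w)$, let
\[
\gamma(\w)=\max_{1\le i\le m}\ \max_{0\le z\le1}\ \frac1p\ln\frac{|(1-z)\F(\w)+z\F_i|}{|\F(\w)|}.
\]
A {\it greedy lift-one step} replaces $\w$ by $(1-z)\w+z{\mathbf e}_i$ for a maximizing pair $(i,z)$, where ${\mathbf e}_i$ is the $i$th unit vector. In the classical analysis for rank-one information (Khachiyan, 1996), the number of steps is proportional to $p$. We show that $p$ can be replaced by
\[
\kappa(\bv)=\sum_{i=1}^m v_i\,\lambda_{\max}\big(\F(\bv)^{-1}\F_i\big),
\]
where $\bv$ is the allocation to be matched. The same quantity governs the sampling method of Basu et al.\ (2025). Each of its terms is at most one, so $\kappa(\bv)\le k$ for $\bv\in S_k$.

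\begin{theorem}\label{thm:lift}
Let $\F(\w)$ and $\F(\bv)$ be nonsingular, and suppose that $\delta=p^{-1}\ln(|\F(\bv)|/|\F(\w)|)>0$. Then
\begin{equation}\label{eq:gain}
\gamma(\w)\ge\frac{1}{\kappa(\bv)}\cdot\frac{\delta^2}{2+\delta}.
\end{equation}
For $0<\varepsilon<\delta$, any $n\ge\kappa(\bv)\{2/\varepsilon+\ln(\delta/\varepsilon)\}$ greedy lift-one steps from $\w$ lead to an allocation $\w'$ with $|\F(\w')|^{1/p}\ge e^{-\varepsilon}|\F(\bv)|^{1/p}$.
\end{theorem}

Solving \eqref{eq:gain} for $\delta$ gives an efficiency bound for the nonconvex class $S_k$. Like the bound from the general equivalence theorem, it is checked one setting at a time.

\begin{corollary}\label{col:certificate}
If $k$ is feasible and $\F(\w)$ is nonsingular, then
\[
\eff_k(\w)\ge\exp\big\{-k\gamma(\w)-\sqrt{2k\gamma(\w)}\big\}.
\]
\end{corollary}

Theorem~\ref{thm:lift} also applies when $\bv$ is the unrestricted D-optimal allocation.

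\begin{corollary}\label{col:Jfree}
Consider an {\it npo} model with $\h_1=\cdots=\h_{J-1}$ of dimension $p_1$. Suppose that $\U_i\preceq\rho\,\U_l$ for all $i,l$. Then for $0<\varepsilon<1$ there is an allocation with $\eff_m\ge1-\varepsilon$ and at most
\[
p_1+1+\rho p_1\left\{\frac2\varepsilon+\ln\frac{1+2\ln\rho}{\varepsilon}\right\}
\]
settings, whatever the value of $J$.
\end{corollary}

By \eqref{eq:var}, the condition holds for the baseline-category and adjacent-categories links whenever all relative risks $\pi_{ij}/\pi_{lj}$ are at most $\rho$. For main-effects models with bounded relative risks, $O(d/\varepsilon)$ settings are therefore nearly D-optimal for all $(J-1)(d+1)$ parameters.

\section{D-efficient Designs with Few Settings}\label{sec:main}

Theorem~\ref{thm:lift} needs a starting design with few settings and a moderate value of $\delta$. Nonsingularity is not enough for this, because the eigenvalues of the $\U_i$'s can be arbitrarily small. Our main result has no condition of this kind.

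\subsection{Number of settings}

\begin{theorem}\label{thm:main}
Let $\F_1,\ldots,\F_m$ be any rational positive semi-definite $p\times p$ matrices, let $k$ be feasible, and let $0<\varepsilon<1$ be rational. Put $R=\max\{1,p/k\}$. The deterministic algorithm in Section~\ref{sec:algorithm} runs in time polynomial in the input length and $1/\varepsilon$. It returns an allocation $\w$ with $\eff_k(\w)\ge1-\varepsilon$ and at most
\begin{equation}\label{eq:N}
k\left\{\ln R+2\ln\log_2(4R)+\frac2\varepsilon+\ln\frac1\varepsilon+8\right\}
\end{equation}
settings. For model~\eqref{eq:model}, $R\le J-1$.
\end{theorem}

With $\varepsilon$ of order $(\ln J)^{-1/2}$, this is statement (i) of the Introduction. The theorem uses only positive semi-definiteness, so it covers other multiresponse models as well.

\subsection{Algorithm}\label{sec:algorithm}

Let $T=\lceil\log_2(2R)\rceil$, $u=R/k$ and $t=\min\{p,2k\}$. Let $n_1=0$ if $R\le2$, and $n_1=\lceil k(1+1/R)\ln(RT)\rceil$ otherwise. Finally, let
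\[
n_2=\left\lceil k\{2/\varepsilon+\ln(6T/\varepsilon)+1\}\right\rceil,\qquad Q=\lceil3n_2/\varepsilon^2\rceil .
\]
The algorithm measures information relative to a reference matrix $\F_0$. For $\M\succeq{\mathbf 0}$, define $\sigma_0(\M),\ldots,\sigma_p(\M)$ by
\[
|\M+z\F_0|/|\F_0|=\sum_{s=0}^p\sigma_s(\M)z^s .
\]
For a positive integer $g$, put $g_l=2^lg$ and
\begin{equation}\label{eq:Psi}
D_l(\M)=-\log_2\frac{|\M+2^{-g_l}\F_0|}{|\F_0|},\qquad
\Psi_g(\M)=\sum_{l=1}^T\frac{\max\{0,\,D_l(\M)-pg\}}{g_l}.
\end{equation}

\medskip\noindent{\it Algorithm for a D-efficient allocation with few settings:}
\begin{itemize}
\item[$1^\circ$] Find an allocation $\w_0$ with $\eff_m(\w_0)\ge1/2$, on any number of settings, and let $\F_0=\F(\w_0)$. Let $G=\max\{2T+2,\lceil\log_2(kD\tr\F_0)\rceil\}$, where $D$ is the least common denominator of the entries of $\F_1,\ldots,\F_m$.
\item[$2^\circ$] For each $g=1,\ldots,G$, start from $\M={\mathbf 0}$ and do the following.
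\begin{itemize}
\item[(a)] Repeat $n_1$ times: replace $\M$ by $\M+u\F_i$, where $i$ minimizes $\Psi_g(\M+u\F_i)$.
\item[(b)] For $s=t,t-1,\ldots,1$: replace $\M$ by $\M+\F_i/t$, where $i$ maximizes $\sigma_{s-1}(\M+\F_i/t)$.
\item[(c)] Divide the accumulated coefficients of the $\F_i$'s by their sum $un_1+1$ to obtain an allocation.
\end{itemize}
\item[$3^\circ$] Among these $G$ allocations, keep one with the largest determinant.
\item[$4^\circ$] Make $n_2$ greedy lift-one steps, with $z$ restricted to the values $j/(Q+j)$, $j=0,\ldots,Q$.
\end{itemize}

\begin{remark}
The number $2^{-g}$ is a guess at the efficiency of the best $k$-setting design relative to $\w_0$. A single regularized determinant cannot distinguish many moderately small eigenvalues from a few extremely small ones. The $T$ terms of $\Psi_g$ can, and $T$ depends only on $p/k$. For the right guess, step (a) brings the product of all but the $2k$ smallest eigenvalues close to its target, and step (b) repairs the remaining directions with $2k$ settings. Sums of truncated submodular functions were used for robust design by Krause et al.\ (2008). Step (b) adapts the rounding method of Nikolov (2015) and Singh and Xie (2020).
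\end{remark}

\subsection{Bayesian, EW and exact designs}

An EW D-optimal design maximizes $|\sum_iw_iE(\F_i)|$ under a prior. The matrix $E(\F_i)={\mathbf X}_i^TE(\U_i){\mathbf X}_i$ still has rank at most $J-1$, so Theorem~\ref{thm:main} applies unchanged.

For Bayesian designs, Bu, Majumdar and Yang (2020) maximize $\phi(\w)=K^{-1}\sum_{l=1}^K\ln|\F(\w,\boldsymbol\theta_l)|$ over a sample of parameter vectors. Applying Theorem~\ref{thm:main} to the block diagonal matrices $\diag\{\F_i(\boldsymbol\theta_1),\ldots,\F_i(\boldsymbol\theta_K)\}$ gives the following.

\begin{corollary}
Suppose the matrices $\F_i(\boldsymbol\theta_l)$ are rational and $k$ is feasible. In time polynomial in the input length and $1/\varepsilon$, one can find $\w$ with $\phi(\w)\ge\max_{\bv\in S_k}\phi(\bv)+p\ln(1-\varepsilon)$ whose number of settings is at most \eqref{eq:N} with $R=\max\{1,Kp/k\}$.
\end{corollary}

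An allocation with $N$ settings gives an exact design for $n>N$ units by taking $n_i=\lceil(n-N)w_i\rceil$ and placing any remaining units at the same settings. This loses at most a factor $1-N/n$ in efficiency.

\section{Limits on the Number of Settings}\label{sec:limits}

\subsection{D-optimality}

The factor $\ln J$ is needed even in the most familiar model. Consider two qualitative factors, with all level combinations as candidates, and baseline-category logits that are additive in the two factors. A minimally supported design is then easy to find, since any spanning tree of the levels will do.

\begin{theorem}\label{thm:hardD}
Fix $0<\alpha<1$ and $J_0$. Consider baseline-category {\it npo} main-effects models on complete two-way layouts, with any number $J\ge J_0$ of categories. Unless ${\rm P}={\rm NP}$, no polynomial-time algorithm returns, for every such model and every feasible $k$, an allocation with at most $(1-\alpha)k\ln J$ settings and $\eff_k\ge2^{-p}$.
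\end{theorem}

Theorems~\ref{thm:main} and \ref{thm:hardD} locate a sharp threshold. As the permitted number of settings passes $k\ln J$, the efficiency that can be guaranteed in polynomial time rises from below $2^{-p}$ to $1-o(1)$.

\subsection{A-optimality, E-optimality and other criteria}

The criteria of Kiefer (1974) can be written as
\[
\Phi_\nu(\w)=\left\{p^{-1}\tr\F(\w)^{-\nu}\right\}^{-1/\nu},\qquad 0<\nu<\infty,
\]
with value zero when $\F(\w)$ is singular. The case $\nu=1$ is the A-criterion. The limits $\Phi_\infty(\w)=\lambda_{\min}(\F(\w))$ and $\Phi_0(\w)=|\F(\w)|^{1/p}$ are the E- and D-criteria.

\begin{theorem}\label{thm:hardA}
Fix $J\ge3$, $0<\nu\le\infty$ and $0<\alpha<1$. Consider adjacent-categories {\it npo} models with $J$ categories in which each logit has an intercept and its own factors, together with feasible $k$ satisfying $p-J\ge(J-1-\alpha)k$. Unless ${\rm P}={\rm NP}$, no polynomial-time algorithm always returns an allocation $\w$ with at most $p-J$ settings and
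\[
\Phi_\nu(\w)\ge2^{-p}\max_{\bv\in S_k}\Phi_\nu(\bv).
\]
\end{theorem}

By \eqref{eq:pk}, the ratio of $p$ to $k$ in this theorem is essentially as large as possible. Constant efficiency is attainable with $O(p)$ settings (de Carli Silva, Harvey and Sato, 2016). Hence the worst-case factor is of order $J$ for every $\nu>0$, and of order $\ln J$ for $\nu=0$.

\section{Discussion}\label{sec:discussion}

For binary responses, the number of settings needed for a given efficiency is of order $p$ under all of the usual criteria. For multinomial responses the criteria separate. The saving identified by Bu, Majumdar and Yang (2020) survives, up to a logarithmic factor, under the D-criterion that they studied. In the worst case it does not survive under any other member of Kiefer's family. The proof of Theorem~\ref{thm:hardA} shows why: the other criteria can be dominated by one coefficient, and estimating one coefficient from few settings is a sparse regression problem.

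We have not optimized the lower-order terms in \eqref{eq:N}. For $\varepsilon=0.1$, the bound falls below $p$ only when $p/k$ is about 40 or more. For small $J$, the more useful tool is likely to be Corollary~\ref{col:certificate}, which can be applied to a design found by any method. We have not studied the numerical performance of the algorithm.

Both converses are worst-case statements and use models with some very rare categories. In Theorem~\ref{thm:hardD} the number of categories grows with the input, so the best factor for a fixed $J$ is not determined here. We also do not know whether the term of order $k/\varepsilon$ in \eqref{eq:N} is necessary.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Allen-Zhu, Z., Li, Y., Singh, A. and Wang, Y. (2021). Near-optimal discrete optimization for experimental design: a regret minimization approach. {\it Math. Program.} {\bf 186}.
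\item Arora, S., Babai, L., Stern, J. and Sweedyk, Z. (1997). The hardness of approximate optima in lattices, codes, and systems of linear equations. {\it J. Comput. System Sci.} {\bf 54}.
\item Bansal, N. and Xu, Y. (2026). Efficient algorithms for subdeterminant maximization under partition matroids. arXiv:2609.18103.
\item Basu, A., Kothari, P. K., Liu, Y. P. and Meka, R. (2025). Sparsifying sums of positive semidefinite matrices. arXiv:2508.08169.
\item Bellare, M., Goldwasser, S., Lund, C. and Russell, A. (1993). Efficient probabilistically checkable proofs and applications to approximation. {\it Proc. STOC}.
\item Bu, X., Majumdar, D. and Yang, J. (2020). D-optimal designs for multinomial logistic models. {\it Ann. Statist.} {\bf 48}. arXiv:1707.03063.
\item de Carli Silva, M. K., Harvey, N. J. A. and Sato, C. M. (2016). Sparse sums of positive semidefinite matrices. {\it ACM Trans. Algorithms} {\bf 12}.
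\item Dinur, I. and Steurer, D. (2014). Analytical approach to parallel repetition. {\it Proc. STOC}.
\item Fedorov, V. V. (1972). {\it Theory of Optimal Experiments}. Academic Press.
\item Feige, U. (1998). A threshold of $\ln n$ for approximating set cover. {\it J. ACM} {\bf 45}.
\item Filov\'a, L., Somogyi, P. and Harman, R. (2025). Optimal exact designs of multiresponse experiments under linear and sparsity constraints. arXiv:2507.04713.
\item Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. {\it Proc. COLT}.
\item Gabizon, A. and Raz, R. (2008). Deterministic extractors for affine sources over large fields. {\it Combinatorica} {\bf 28}.
\item Kathuria, T. (2026). A walk from free probability to matrix discrepancy III: higher rank Kadison--Singer and spectrally thin trees. arXiv:2609.21279.
\item Khachiyan, L. G. (1996). Rounding of polytopes in the real number model of computation. {\it Math. Oper. Res.} {\bf 21}.
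\item Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). {\it Ann. Statist.} {\bf 2}.
\item Krause, A., McMahan, H. B., Guestrin, C. and Gupta, A. (2008). Robust submodular observation selection. {\it J. Mach. Learn. Res.} {\bf 9}.
\item Lin, J.-H. and Vitter, J. S. (1992). $\varepsilon$-approximations with minimum packing constraint violation. {\it Proc. STOC}.
\item Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. {\it SIAM J. Comput.} {\bf 24}.
\item Nemhauser, G. L., Wolsey, L. A. and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions I. {\it Math. Program.} {\bf 14}.
\item Nikolov, A. (2015). Randomized rounding for the largest simplex problem. {\it Proc. STOC}.
\item Sagnol, G. (2013). Approximation of a maximum-submodular-coverage problem involving spectral functions, with application to experimental designs. {\it Discrete Appl. Math.} {\bf 161}.
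\item Singh, M. and Xie, W. (2020). Approximation algorithms for D-optimal design. {\it Math. Oper. Res.} {\bf 45}.
\item Sun, Y. and Vondr\'ak, J. (2026). Determinant maximization subject to a partition matroid constraint via stable distributions. arXiv:2609.17407.
\item Yang, J., Mandal, A. and Majumdar, D. (2016). Optimal designs for $2^k$ factorial experiments with binary response. {\it Statist. Sinica} {\bf 26}.
\item Yang, J., Tong, L. and Mandal, A. (2017). D-optimal designs with ordered categorical data. {\it Statist. Sinica} {\bf 27}.
\item Young, N. E. (2025). An improved approximation algorithm for $k$-median. Preprint.
\end{list}}

\clearpage
\section*{Supplementary Materials}
\renewcommand{\thesection}{S}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection{Results on set cover}

An instance of set cover consists of nonempty sets $C_1,\ldots,C_B$ whose union is $\{1,\ldots,n\}$. A {\it cover} is a subfamily with the same union. We use two published results.
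\begin{itemize}
\item[(H1)] For every $\alpha>0$, it is NP-hard to find a cover whose size is at most $(1-\alpha)\ln n$ times the minimum, for all sufficiently large $n$ (Dinur and Steurer, 2014, strengthening Feige, 1998).
\item[(H2)] For every constant $c>1$, given an instance and an integer $t$, it is NP-hard to distinguish the case where $t$ of the sets partition $\{1,\ldots,n\}$ from the case where every cover has more than $ct$ sets (Bellare et al., 1993; see Arora et al., 1997).
\end{itemize}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:average}
Let $\M$ be positive definite, $\A_i\succeq{\mathbf 0}$ and $\B=\sum_i\A_i$. If $y_i>0$ and $\A_i\preceq y_i\B$ for all $i$, then
\[
\sum_iy_i\ln\frac{|\M+\A_i/y_i|}{|\M|}\ge\ln\frac{|\M+\B|}{|\M|}.
\]
In particular, this holds with all $y_i=1$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:average}:}
For ${\mathbf 0}\preceq\A\preceq\B$,
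\[
\ln\frac{|\M+\A|}{|\M|}=\int_0^1\tr\{\A(\M+z\A)^{-1}\}\,dz\ge\int_0^1\tr\{\A(\M+z\B)^{-1}\}\,dz .
\]
Take $\A=\A_i/y_i$, multiply by $y_i$, and sum over $i$.\hfill$\Box$

\begin{lemma}\label{lem:complete}
Let $\F_0=\F(\w_0)$ be nonsingular, $\M\succeq{\mathbf 0}$ and $1\le t\le p$. Step $2^\circ$(b), started from $\M$, ends with a matrix $\M'$ satisfying $|\M'|/|\F_0|\ge e^{-t}\sigma_t(\M)$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:complete}:}
By the Cauchy--Binet formula, $|\M+z\F_0+y\F_i|/|\F_0|$ is a polynomial in $(z,y)$ with nonnegative coefficients. Let $c_i$ be its coefficient of $z^{s-1}y$. Then $\sigma_{s-1}(\M+\F_i/t)\ge c_i/t$.

The coefficient $c_i$ is linear in $\F_i$. Its average under $\w_0$ is therefore the coefficient of $z^{s-1}y$ in $|\M+(z+y)\F_0|/|\F_0|$, which is $s\sigma_s(\M)$. Hence
\[
\max_i\sigma_{s-1}(\M+\F_i/t)\ge(s/t)\,\sigma_s(\M).
\]
Applying this to the current matrix for $s=t,\ldots,1$ gives $\sigma_0(\M')\ge(t!/t^t)\sigma_t(\M)\ge e^{-t}\sigma_t(\M)$.\hfill$\Box$

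\medskip
The next lemma is a rational version of the rank-preserving maps of Gabizon and Raz (2008).

\begin{lemma}\label{lem:project}
Let $q=(ns)^s+1$, and let ${\mathbf P}$ be the $s\times n$ matrix with $(a,b)$ entry $q^{ab}$. Then ${\mathbf P}$ is injective on the span of any $s$ or fewer vectors from $\{0,1,-1\}^n$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:project}:}
Choose a basis of the span from among the vectors, and let it form the columns of an $n\times r$ matrix ${\mathbf Y}$. We may assume $r\ge1$. Let ${\mathbf P}'$ consist of the first $r$ rows of ${\mathbf P}$, and regard $|{\mathbf P}'{\mathbf Y}|$ as a polynomial in $q$.

In its Cauchy--Binet expansion, the nonzero terms correspond to the sets $b_1<\cdots<b_r$ of linearly independent rows of ${\mathbf Y}$. By the rearrangement inequality, such a term has degree $\sum_aab_a$. The set obtained by selecting independent rows greedily from the bottom is componentwise largest, so it alone attains the highest degree. The polynomial is therefore nonzero. Its coefficients are integers of absolute value at most $\binom nr(r!)^2\le(ns)^s$. By Cauchy's bound on roots, it does not vanish at $(ns)^s+1$.\hfill$\Box$

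\subsection{Proofs}

\noindent{\bf Proof of Theorem~\ref{thm:lift}:}
Put $\tau=1-e^{-\delta}$. For each $i$ with $v_i\F_i\ne{\mathbf 0}$, let $y_i=v_i\lambda_{\max}(\F(\bv)^{-1}\F_i)$ and $t_i=\tau v_i/y_i$. Apply Lemma~\ref{lem:average} with $\A_i=\tau v_i\F_i$, and then Minkowski's determinant inequality. Since $\sum_iy_it_i\le\tau$,
\begin{align}
\sum_iy_i\left\{\frac1p\ln\frac{|\F(\w)+t_i\F_i|}{|\F(\w)|}-t_i\right\}
&\ge\frac1p\ln\frac{|\F(\w)+\tau\F(\bv)|}{|\F(\w)|}-\tau\nonumber\\
&\ge\ln(1+\tau e^\delta)-\tau=\delta-1+e^{-\delta}\ge\frac{\delta^2}{2+\delta}.\label{eq:step}
\end{align}
The last inequality is $e^{-\delta}\ge(2-\delta)/(2+\delta)$. As $\sum_iy_i=\kappa(\bv)$, some expression in braces is at least the right side of \eqref{eq:gain}. Taking $z=t_i/(1+t_i)$ and using $\ln(1+t_i)\le t_i$ proves \eqref{eq:gain}.

Let $\delta_j$ be the value of $\delta$ after $j$ steps, so that $\delta_j$ is nonincreasing. The function $H(x)=\ln x-2/x$ is increasing and concave, with $H'(x)=(2+x)/x^2$. If $\delta_n>\varepsilon$, then for all $j<n$,
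\[
H(\delta_{j+1})\le H(\delta_j)-H'(\delta_j)(\delta_j-\delta_{j+1})\le H(\delta_j)-1/\kappa(\bv).
\]
This gives $H(\delta_n)\le\ln\delta-n/\kappa(\bv)\le H(\varepsilon)$, a contradiction.\hfill$\Box$

\medskip
We need the following variant with rational step lengths.

\begin{lemma}\label{lem:grid}
Suppose $\eff_k(\w)\ge e^{-\Delta}$, where $\Delta\ge1$, and let $0<\varepsilon<1$. Let $n\ge k\{2/\varepsilon+\ln(\Delta/\varepsilon)+1\}$ and $Q\ge3n/\varepsilon^2$ be integers. Then $n$ greedy lift-one steps from $\w$ with $z\in\{j/(Q+j):0\le j\le Q\}$ give $\eff_k\ge e^{-\varepsilon}$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:grid}:}
Let $\bv$ be optimal in $S_k$. Inequality \eqref{eq:step} also holds with all $y_i=1$, and then $t_i=\tau v_i\le1$. Rounding $t_i$ up to a multiple of $1/Q$ lowers the expression in braces by at most $1/Q$. For $x>\varepsilon$ we have $H'(x)\le3/\varepsilon^2$. So if $\delta_n>\varepsilon$, each step lowers $H$ by at least $1/k-3/(\varepsilon^2Q)$. Then $H(\delta_n)\le\ln\Delta-n/k+1\le H(\varepsilon)$, a contradiction.\hfill$\Box$

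\medskip\noindent{\bf Proof of Corollary~\ref{col:Jfree}:}
Write ${\mathbf f}_i=\h_1(\x_i)$ and ${\mathbf S}(\w)=\sum_iw_i{\mathbf f}_i{\mathbf f}_i^T$, so that $\F_i=\U_i\otimes{\mathbf f}_i{\mathbf f}_i^T$. Let $\bv$ be D-optimal, and put $\ell_i={\mathbf f}_i^T{\mathbf S}(\bv)^{-1}{\mathbf f}_i$. Then
\[
\F_i\preceq\ell_i\,\U_i\otimes{\mathbf S}(\bv)\preceq\rho\ell_i\,\F(\bv).
\]
Since $\sum_iv_i\ell_i=p_1$, we get $\kappa(\bv)\le\rho p_1$.

Apply Lemma~\ref{lem:complete} to the matrices ${\mathbf f}_i{\mathbf f}_i^T$, with $\w_0=\bv$, $\M={\mathbf 0}$ and $t=p_1$. It gives $\w\in S_{p_1}$ with $|{\mathbf S}(\w)|\ge e^{-p_1}|{\mathbf S}(\bv)|$. We have $\F(\w)\succeq\rho^{-1}\U_1\otimes{\mathbf S}(\w)$ and $\F(\bv)\preceq\rho\,\U_1\otimes{\mathbf S}(\bv)$, so $\delta\le1+2\ln\rho$. If $\delta\le\varepsilon$ we are done. Otherwise apply Theorem~\ref{thm:lift}, noting that each step adds at most one setting.\hfill$\Box$

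\medskip\noindent{\bf Proof of Theorem~\ref{thm:main}:}
In Parts 1--4 we replace every $\F_i$ by $\F_0^{-1/2}\F_i\F_0^{-1/2}$, which does not change any ratio of determinants. Thus $\F_0=\I$, and
\begin{equation}\label{eq:upper}
|\F(\w)|\le2^p\quad\mbox{for every allocation }\w .
\end{equation}
Let $\bv$ be optimal in $S_k$, and write $|\F(\bv)|=2^{-pL}$. Then $L\ge-1$. We follow step $2^\circ$ for the guess
\[
g=\max\{b,\lceil L\rceil\},\qquad\mbox{where }b=2T+2 .
\]
This guess satisfies $g\le L+b+1$. It is also at most $G$. Indeed, in the original coordinates, a nonsingular uniform allocation on at most $k$ settings has determinant at least $(kD)^{-p}$, while $|\F_0|^{1/p}\le\tr\F_0$.

In Parts 1 and 2 we assume $R>2$. Then $T\ge3$, $t=2k<p$, and $\ln(RT)\le\ln\{R\log_2(4R)\}\le R$.

\smallskip{\it Part 1: Decrease of $\Psi_g$.}
Form a list in which each index $i$ appears $\lceil v_i/u\rceil$ times. Its length $K$ is at most $k+1/u=k(1+1/R)$, and the sum $\B$ of $u\F_i$ over the list satisfies $\B\succeq\F(\bv)$. For every $\M\succeq{\mathbf 0}$ and every $l$, Lemma~\ref{lem:average} gives
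\[
\sum_{i\in{\rm list}}\{D_l(\M)-D_l(\M+u\F_i)\}\ge D_l(\M)-D_l(\M+\B)\ge D_l(\M)-pg .
\]
Let $E_l=\max\{0,D_l(\M)-pg\}$. The terms on the left are nonnegative, so their sum remains at least $E_l$ when each is truncated at $E_l$. A truncated term is exactly the decrease in $E_l$ caused by adding $u\F_i$. Dividing by $g_l$ and summing over $l$, we obtain
\[
\sum_{i\in{\rm list}}\{\Psi_g(\M)-\Psi_g(\M+u\F_i)\}\ge\Psi_g(\M).
\]
Each iteration of step (a) therefore multiplies $\Psi_g$ by at most $1-1/K$. Initially $\Psi_g({\mathbf 0})\le pT=kRT$, and $n_1\ge K\ln(RT)$. So the matrix $\M$ at the end of step (a) has $\Psi_g(\M)\le k$, and in particular
\begin{equation}\label{eq:scales}
D_l(\M)\le pg+kg_l,\qquad l=1,\ldots,T .
\end{equation}

{\it Part 2: The $p-2k$ largest eigenvalues.}
The total weight in $\M$ is $W=un_1\le R(R+1)+R\le2R^2$. Hence $4(1+W)\le16R^2\le2^b$. The matrix $(\I+\M)/(1+W)$ is the information matrix of an allocation, so \eqref{eq:upper} gives $|\I+\M|\le\{2(1+W)\}^p$.

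Let $\lambda_1\le\cdots\le\lambda_p$ be the eigenvalues of $\M$, and put $d_j=\max\{0,-\log_2\lambda_j\}\in[0,\infty]$. Considering $\lambda_j\le1$ and $\lambda_j>1$ separately, we see that
\[
\lambda_j+2^{-g_l}\le2(1+\lambda_j)\,2^{-\min\{d_j,g_l\}} .
\]
Take logarithms, sum over $j$, and use \eqref{eq:scales} to obtain
\begin{equation}\label{eq:trunc}
\sum_{j=1}^p\min\{d_j,g_l\}\le p(g+b)+kg_l,\qquad l=1,\ldots,T .
\end{equation}
We claim that
\begin{equation}\label{eq:tail}
\sum_{j>2k}d_j\le p(g+b).
\end{equation}
Let $d^*=d_{2k+1}$, and recall that the $d_j$ are nonincreasing. There are three cases.
\begin{itemize}
\item If $d^*\le g$, then \eqref{eq:tail} is immediate.
\item If $g_{l-1}<d^*\le g_l$ for some $1\le l\le T$, then \eqref{eq:trunc} gives
\[
2kd^*+\sum_{j>2k}d_j=\sum_{j=1}^p\min\{d_j,d^*\}\le p(g+b)+kg_l\le p(g+b)+2kd^*,
\]
which is \eqref{eq:tail}.
\item If $d^*>g_T$, then the left side of \eqref{eq:trunc} for $l=T$ is at least $(2k+1)g_T$. But $p(g+b)\le2pg\le kg_T$, because $2^T\ge2R$. So the right side is at most $2kg_T$, and this case cannot occur.
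\end{itemize}
The coefficient $\sigma_{2k}(\M)$ is the elementary symmetric function of degree $p-2k$ of the eigenvalues. By \eqref{eq:tail},
\[
\sigma_{2k}(\M)\ge\prod_{j>2k}\lambda_j\ge2^{-p(g+b)}\ge2^{-p(2b+1)}|\F(\bv)| .
\]

{\it Part 3: Efficiency.}
If $R>2$, Lemma~\ref{lem:complete} and $1+W\le2^{b-2}$ show that the allocation from step (c) has
\[
\eff_k\ge\frac{2^{-(2b+1)}}{e(1+W)}\ge e^{-1}2^{-(6T+5)}\ge e^{-6T},
\]
where the last inequality uses $T\ge3$. If $R\le2$, then $t=p$, and step (b) starts from $\sigma_p({\mathbf 0})=1$. Lemma~\ref{lem:complete} and \eqref{eq:upper} then give $\eff_k\ge1/(2e)\ge e^{-6T}$. Step $3^\circ$ can only improve on this. By Lemma~\ref{lem:grid} with $\Delta=6T$, the output has $\eff_k\ge e^{-\varepsilon}\ge1-\varepsilon$.

\smallskip{\it Part 4: Number of settings.}
We have $n_1\le k\ln(RT)+k+1$ and $t\le2k$. Therefore
\[
n_1+t+n_2\le k\{\ln R+2\ln T+2/\varepsilon+\ln(1/\varepsilon)+4+\ln6\}+2 .
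\]
This is at most \eqref{eq:N}, since $T\le\log_2(4R)$ and $6+\ln6<7.8$.

\smallskip{\it Part 5: Running time.}
The algorithm works in the original rational coordinates. The uniform allocation on all candidates has $\eff_m\ge1/m$. So step $1^\circ$ can be carried out by Lemma~\ref{lem:grid} with $k=\Delta=m$ and $\varepsilon=1/2$. The logarithms in the iteration counts may be replaced by rational upper bounds within $0.05$, without affecting the efficiency or the bound \eqref{eq:N}.

The numbers $G$, $Q$, $n_1$, $n_2$ and $g_l\le4pG$ are polynomially bounded. Each lift-one step multiplies the common denominator of the proportions by at most $2Q$. The $\sigma_s$ are coefficients of a determinant and are computed exactly by interpolation. Finally, $g_T\Psi_g(\M)$ is the binary logarithm of
\[
\prod_{l=1}^T\max\left\{1,\ \frac{2^{-pg}|\F_0|}{|\M+2^{-g_l}\F_0|}\right\}^{2^{T-l}},
\]
a rational number of polynomial length because $2^T\le4p$. All comparisons can thus be made exactly in polynomial time.\hfill$\Box$

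\medskip\noindent{\bf Proof of Theorem~\ref{thm:hardD}:}
Take a set cover instance with $n$ large, and put $J=n+1$. Let the two factors have levels $a=1,\ldots,A$ and $b=1,\ldots,B$, where $A=\lceil2B/\alpha\rceil$. The predictor vector $\h(a,b)$ consists of an intercept and the indicators of all levels but the first of each factor. Thus $p=n(A+B-1)$.

Let $\omega=(2^{p+1}J^2AB)^{-p}$. Put $d_{jb}=1$ if $j\in C_b$, and $d_{jb}=\omega$ otherwise. Choose the parameters so that $\pi_j/\pi_J=d_{jb}$ at setting $(a,b)$. This is an additive model, and its information matrices are rational of polynomial length.

By \eqref{eq:var}, $\pi_J\diag(\pi_1,\ldots,\pi_n)\preceq\U\preceq\diag(\pi_1,\ldots,\pi_n)$ at every setting. Since $1/J\le\pi_J\le1$, it follows that
\[
J^{-2p}\prod_{j=1}^n|{\mathbf L}_j(\w)|\le|\F(\w)|\le\prod_{j=1}^n|{\mathbf L}_j(\w)|,
\]
where ${\mathbf L}_j(\w)=\sum_{a,b}w_{ab}d_{jb}\h(a,b)\h(a,b)^T$. Regard the settings as the edges of the complete bipartite graph on the levels. By the matrix-tree theorem,
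\[
|{\mathbf L}_j(\w)|=\sum_{\mathcal T}\prod_{(a,b)\in\mathcal T}w_{ab}d_{jb},
\]
where $\mathcal T$ runs over the spanning trees. Let $r_j$ be the number of sets that do not contain $j$.

Let $\mathcal C$ be a minimum cover, of size $t$. Let $\bv$ be uniform on the $k=B+(A-1)t$ settings $(a,b)$ with $a=1$ or $C_b\in\mathcal C$. For each $j$, take all edges $(1,b)$ and join each $a\ge2$ to a member of $\mathcal C$ containing $j$. This spanning tree has exactly $r_j$ edges with $d_{jb}=\omega$. Hence
\[
|\F(\bv)|\ge(J^2k)^{-p}\,\omega^{r_1+\cdots+r_n}.
\]

Now let $\w$ be any allocation. Let $u_j$ be the number of levels $a$ such that no set $C_b$ with $w_{ab}>0$ contains $j$. From a spanning tree in the support of $\w$, delete the edges with $d_{jb}=\omega$. This isolates at least $r_j+u_j$ vertices, and a level $b$ with $j\in C_b$ lies in a further component. So at least $r_j+u_j$ edges were deleted, and $|{\mathbf L}_j(\w)|\le\omega^{r_j+u_j}$. If some $u_j>0$, then
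\[
\eff_k(\w)\le J^2k\,\omega^{1/p}\le2^{-p-1}.
\]

An allocation with $\eff_k\ge2^{-p}$ therefore contains a cover at every level $a$. If it has at most $(1-\alpha)k\ln J$ settings, one of these covers has size at most
\[
(1-\alpha)(t+B/A)\ln(n+1)\le(1-\alpha/2)\,t\ln(n+1)\le(1-\alpha/3)\,t\ln n .
\]
We do not know $t$, but we can run the supposed algorithm for $t=1,\ldots,B$ and keep the smallest cover found. All the resulting values of $k$ are feasible. By (H1), this implies ${\rm P}={\rm NP}$.\hfill$\Box$

\medskip\noindent{\bf Proof of Theorem~\ref{thm:hardA}:}
Choose an integer $c_0$ with $(J-1)c_0/(c_0+2)\ge J-1-\alpha$. Take an instance of (H2) with $c=(J-1)c_0$, and put
\[
r=c_0t,\qquad s=(J-1)r=ct,\qquad k=t+r+1 .
\]

{\it Part 1: The model.}
We define pairs $(z_i,\y_i)\in\{0,1\}\times\{0,1,-1\}^{n-1+r}$ of three kinds.
\begin{itemize}
\item For each set, with indicator vector $(\chi_1,\ldots,\chi_n)$, take $z_i=\chi_1$ and $\y_i=(\chi_2-\chi_1,\ldots,\chi_n-\chi_1,0,\ldots,0)^T$.
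\item For each of the last $r$ coordinates, take $z_i=0$ and let $\y_i$ be its unit vector. We call these pairs auxiliary.
\item For the origin, indexed by $0$, take $z_0=0$ and $\y_0={\mathbf 0}$.
\end{itemize}
Let ${\mathbf P}$ be the $s\times(n-1+r)$ matrix of Lemma~\ref{lem:project}, split into blocks ${\mathbf P}_1,\ldots,{\mathbf P}_{J-1}$ of $r$ consecutive rows. The candidate settings are $\x_i=(\xi z_i,{\mathbf P}\y_i)$, where $\xi>0$ is chosen below. The predictors are
\[
\h_1(\x_i)=(1,\ \xi z_i,\ {\mathbf P}_1\y_i),\qquad \h_j(\x_i)=(1,\ {\mathbf P}_j\y_i),\quad j=2,\ldots,J-1 .
\]
Thus $p=s+J$. Since $k\le(c_0+2)t$, we have $p-J\ge(J-1-\alpha)k$.

Set all slopes to zero. Choose the intercepts so that $\pi_2=\cdots=\pi_{J-1}=\omega$ and $\pi_1=\pi_J\ge1/3$, where $\omega>0$ is also chosen below. For $\bt\in\mathbb R^p$, write $\boldsymbol\eta_i={\mathbf X}_i\bt$ and $\psi_i=\eta_{i1}+\cdots+\eta_{i,J-1}$. By \eqref{eq:var},
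\begin{equation}\label{eq:lowerF}
\bt^T\F_i\bt\ge\psi_i^2/9,
\end{equation}
and if $\psi_i=0$, then
\begin{equation}\label{eq:upperF}
\bt^T\F_i\bt\le\omega\sum_{j=2}^{J-1}(\eta_{ij}+\cdots+\eta_{i,J-1})^2 .
\end{equation}

The last $r$ columns of each ${\mathbf P}_j$ form a Vandermonde matrix with distinct nodes and rescaled columns, which is nonsingular. The origin, the auxiliary settings and any one set containing the element $1$ therefore give predictors of full rank for every $j$. Any allocation that uses these $r+2$ settings has a nonsingular information matrix. In particular, $k$ is feasible.

\smallskip{\it Part 2: Allocations that contain no cover.}
Let $\w$ have at most $s=p-J$ settings, and suppose that the sets among them do not form a cover. Then $(1,{\mathbf 0})$ is not a linear combination of the pairs $(z_i,{\mathbf P}\y_i)$ with $w_i>0$. Otherwise, by Lemma~\ref{lem:project}, it would be the same combination of the pairs $(z_i,\y_i)$. The all-ones vector would then be a combination of the indicators of the sets used, and these sets would form a cover.

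Consequently the equations ${\mathbf b}^T{\mathbf P}\y_i=-z_i$, for $w_i>0$, have a solution ${\mathbf b}\in\mathbb R^s$. Let $N\ge1$ bound the absolute values of the entries of all the integer vectors ${\mathbf P}\y_i$. By Cramer's rule, we may take the entries of ${\mathbf b}$ to be at most $s!N^s$ in absolute value.

Let $\bt$ have zero intercepts, coefficient $1/\xi$ for the factor $\xi z$, and remaining slopes ${\mathbf b}$. Then $\psi_i=0$ whenever $w_i>0$. Each partial sum in \eqref{eq:upperF} is at most $V=(sN)^{s+1}$ in absolute value. Since $\|\bt\|\ge1/\xi$,
\begin{equation}\label{eq:no}
\lambda_{\min}(\F(\w))\le J\omega V^2\xi^2 .
\end{equation}
Fix a rational $\omega\le1/(3J)$ of polynomial length with $10k^3p^{1/\nu}JV^2\omega<2^{-p}$, reading $p^{1/\infty}$ as $1$.

\smallskip{\it Part 3: The allocation given by a partition.}
Suppose that $t$ of the sets, indexed by $\mathcal C$, partition $\{1,\ldots,n\}$. Let $\bv\in S_k$ be uniform on these sets, the auxiliary settings and the origin. By Part 1, $\F(\bv)$ is nonsingular.

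When $\xi=1$, its smallest eigenvalue is at least $\mu=(kD)^{-p}(\sum_i\tr\F_i)^{-(p-1)}$, where $D$ is the least common denominator of the entries of the $\F_i$'s at $\xi=1$. The number $\mu$ can be computed without knowing $\mathcal C$. Fix a rational $\xi>0$ of polynomial length with $\xi^2\le\mu$.

For $\bt\in\mathbb R^p$, let $\vartheta_z$ be the coefficient of the factor $\xi z$, and let $\bt'$ collect the other coordinates. Replacing $\vartheta_z$ by $\xi\vartheta_z$ returns us to the case $\xi=1$, so $\bt^T\F(\bv)\bt\ge\mu\|\bt'\|^2\ge\xi^2\|\bt'\|^2$. Moreover, $\sum_{i\in\mathcal C}(z_i,\y_i)=(1,{\mathbf 0})$ implies $\xi\vartheta_z=\sum_{i\in\mathcal C}\psi_i-t\psi_0$. By the Cauchy--Schwarz inequality and \eqref{eq:lowerF},
\[
\xi^2\vartheta_z^2\le(t+t^2)\Big(\psi_0^2+\sum_{i\in\mathcal C}\psi_i^2\Big)\le9k^3\,\bt^T\F(\bv)\bt .
\]
Adding the two bounds gives
\begin{equation}\label{eq:yes}
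\lambda_{\min}(\F(\bv))\ge\xi^2/(10k^3).
\end{equation}

{\it Part 4: Conclusion.}
For every allocation, $\lambda_{\min}\le\Phi_\nu\le p^{1/\nu}\lambda_{\min}$. Suppose a partition into $t$ sets exists. By \eqref{eq:no}, \eqref{eq:yes} and the choice of $\omega$, every allocation $\w$ with at most $p-J$ settings that contains no cover has $\Phi_\nu(\w)<2^{-p}\Phi_\nu(\bv)$. The output of the supposed algorithm must then contain a cover with at most $s=ct$ sets. In the other case of (H2), no such cover exists. Inspecting the output distinguishes the two cases in polynomial time, so ${\rm P}={\rm NP}$.\hfill$\Box$

\end{document}
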